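# AN EXACT LMI HIERARCHY AND A SHARP RATE-TRUNCATION LAW FOR SLIDING MODE DYNAMICS OF DELAYED MARKOVIAN JUMP SYSTEMS WITH PARTLY UNKNOWN TRANSITION RATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the sliding mode dynamics of linear continuous-time Markovian jump systems with mode-dependent time-varying delays and partly unknown transition rates. The delays are deterministic, with known ranges and known upper bounds on their slopes. The unknown rates are constant and may be arbitrarily large. Zohrabi, Zakeri, Abolmasoumi and Momeni proposed sufficient linear matrix inequalities (LMIs) for this class. We give a sequence of finite LMI problems, one of which is feasible if and only if the dynamics is stochastically stable uniformly in the unknown data. Level $k$ determines the worst-case stability margin to within $c/k$, with $c$ explicit. The main step is to show that capping the unknown rates at $R$ changes the margin by $O(R^{-1/2})$, and by $O(R^{-1})$ if no rate is known. Both exponents are optimal. Combined with a search over gains, the LMIs find uniformly stabilizing sliding surface parameters whenever they exist. An example is covered by the criterion although it admits no rate-independent Lyapunov–Krasovskii functional. The LMIs are large, so the results concern exactness rather than computational efficiency.

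## I. INTRODUCTION

A Markovian jump system (MJS) switches among finitely many dynamics according to a Markov chain. Its stability depends on the transition rates, which are often only partly available. Zhang and Boukas [2] introduced LMI conditions for this situation, and free-connection weighting matrices were added in [3]. For systems without delay, Zhang and Lam [4] obtained conditions that are exact when one set of Lyapunov matrices must serve all admissible rates and a bound on the unknown diagonal entries is given.

Delays add a second source of conservatism. For deterministic systems with a constant delay, Bajodek, Seuret and Gouaisbaut [5] proved that the Bessel–Legendre LMIs become necessary at high order. Briat [6] obtained converse Lyapunov–Krasovskii theorems, in operator form, for delay systems driven by a given Markov chain. In discrete time, Lutz and Stilwell [7] gave exact LMI conditions for a finite family of transition matrices.

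Both difficulties occur in sliding mode control (SMC), where the surface must be chosen so that the reduced dynamics is stable. Theorem 1 of Zohrabi et al. [1] offers sufficient LMIs for this choice under mode-dependent time-varying delays and partly unknown rates. Other sufficient conditions for related models appear in [8, 9]. To our knowledge, no necessary and sufficient LMI criterion is available for the class in [1].

One obstacle is that the admissible rate matrices form an unbounded set. The closest work on this point is that of Chitour, Mazanti, Monmarché and Sigalotti [10]. For systems without delay, they show that every sequence of Markov switching processes has a subsequence converging to a process on convex combinations of the modes. That result is qualitative and does not say which rates must be tested.

This paper keeps the model of [1], with constant unknown rates and deterministic delays, and makes three contributions.

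1. Theorem 1 replaces the sufficient condition of [1, Theorem 1] by an LMI hierarchy that is necessary and sufficient for uniform stochastic stability. It has a two-sided error bound and needs no upper bound on the unknown rates.
2. Theorem 2 gives the exact worst-case order of the error made by capping the unknown rates at $R$. It is $R^{-1/2}$ for partly known rates and $R^{-1}$ for completely unknown rates. The proof removes fast cycles from the chain while preserving every known entry.
3. Theorem 3 characterizes stochastic stability without uniformity by the same LMIs, for the closed class of delays defined below.

Section II states the problem and proves the lemmas. Section III contains the main results, Section IV the examples, and Section V the conclusion.

## II. PROBLEM STATEMENT AND PRELIMINARIES

Consider the plant
$$\dot x(t)=A_{r_t}x(t)+A_{dr_t}x(t-\tau_{r_t}(t))+B_{r_t}[u(t)+F_{r_t}w(t)],\tag{1}$$
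with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and each $B_i$ of full column rank. The mode $r_t$ is a Markov chain on $\ell=\{1,\dots,N\}$ with constant generator $\Lambda=[\lambda_{ij}]$. We write $\mathsf E_i$ for expectation given $r_0=i$.

Choose the time unit so that all delays are at most $1$. Let $\mathcal T$ be the set of tuples $\tau=(\tau_i)$ of deterministic functions with
$$0\le h_{1i}\le\tau_i(t)\le h_{2i}\le1,\qquad \tau_i(t)-\tau_i(s)\le\mu_i(t-s)\quad(t\ge s\ge0),\tag{2}$$
where $0\le\mu_i\le\mu<\infty$. This class contains the differentiable delays of [1] and their limits, which may jump downwards.

Some entries of $\Lambda$ are known. A generator that agrees with them is a *completion*, and we assume one exists. A pair $(i,j)$ with $i\ne j$ is *free* if both $\lambda_{ij}$ and $\lambda_{ii}$ are unknown. Free rates range over $[0,\infty)$. In each row, the sum of the other off-diagonal rates is the same for all completions, and $\nu$ denotes the largest of these sums. For $0<R\le\infty$, let $\mathcal G_R$ be the set of completions whose free rates are at most $R$. The setting of [1] is $\mathcal G_\infty$.

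The sliding mode dynamics, recalled in Section III, has the form
$$\dot y(t)=\tilde A_{r_t}y(t)+\tilde A_{dr_t}y(t-\tau_{r_t}(t)),\qquad y\in\mathbb R^{n-m}.\tag{3}$$
Fix $L\ge1$ with $\|\tilde A_i\|+\|\tilde A_{di}\|\le L$ in the spectral norm. We use $eL\le e^L$ and $L+L^2\le e^L$ without comment. Write $y_t(\theta)=y(t+\theta)$ for $\theta\in[-1,0]$, and $y_0=\phi$. Put
$$\|\phi\|=\max|\phi|,\qquad \|\phi\|_W^2=|\phi(0)|^2+\int_{-1}^0|\dot\phi|^2,\qquad \|\phi\|_*^2=\|\phi\|^2+\|\dot\phi\|_{L^\infty}^2 .$$
The second norm defines a Hilbert space $W$, and $\|\phi\|^2\le2\|\phi\|_W^2\le2\|\phi\|_*^2$.

**Definition 1.** For given $\Lambda$ and $\tau$, system (3) is *stochastically stable* if the cost $\mathsf E_i\int_0^\infty|y|^2dt$ is finite for all $i\in\ell$ and $\phi\in W$. Let
$$J(\Lambda)=\sup_{\tau\in\mathcal T,\ i\in\ell,\ \|\phi\|_W\le1}\mathsf E_i\int_0^\infty|y|^2dt,\qquad \beta(\Lambda)=\frac1{J(\Lambda)},\qquad \beta_R=\inf_{\Lambda\in\mathcal G_R}\beta(\Lambda).$$
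We call $\beta(\Lambda)$ and $\beta_R$ *stability margins*. The system is *uniformly stochastically stable* over $\mathcal G_R$ if $\beta_R>0$.

Restricting to smooth delays gives the same margins. Indeed, forward mollification preserves (2), and finite-horizon costs converge by Gronwall's inequality and dominated convergence.

For $N\times N$ matrices, $\|\cdot\|_\infty$ is the largest absolute row sum. The matrix $G_\Lambda=(I-\Lambda)^{-1}$ is stochastic, and we measure the distance between generators by
$$\rho(\Lambda,\Lambda')=\|G_\Lambda-G_{\Lambda'}\|_\infty .$$
Lemmas 1–4 concern this distance, and Lemmas 5–7 transfer the estimates to the margin.

**Lemma 1** ([11, Ch. 4]). *If $\Psi(t)=Ce^{At}B$ with $A$ Hurwitz of order $q$, then $\int_0^\infty\|\Psi(t)\|dt\le2q\|\hat\Psi\|_{H_\infty}$.*

This is the classical bound by twice the sum of the Hankel singular values, each of which is at most the $H_\infty$ norm.

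The next estimates do not depend on the size of the rates. The use of cycle decompositions to obtain sector bounds is a known idea; see, e.g., [12].

**Lemma 2.** *For all generators $\Lambda,\Lambda'$ of order $N$,*
$$\int_0^1\|e^{t\Lambda}-e^{t\Lambda'}\|_\infty dt\le900N^4\rho(\Lambda,\Lambda'),\qquad \int_0^1\|\Lambda e^{t\Lambda}\|_\infty dt\le50N^3.\tag{4}$$

**Proof.** We first show that
$$|s|\,\|(s-\Lambda)^{-1}\|_\infty\le8N\qquad(\operatorname{Re}s>0).\tag{5}$$
By scaling, take $|s|=1$. Let $(s-\Lambda)g=v$, normalized so that $\max_i|g_i|=g_a=1$, and put $\epsilon=\|v\|_\infty$. Let $w$ be row $a$ of $G_\Lambda$, so that $w\Lambda=w-e_a^T$. With $f_{ij}=w_i\lambda_{ij}$ for $i\ne j$, set
$$q=\sum w_i|g_i|^2\le1,\qquad D=\sum f_{ij}|g_j-g_i|^2,\qquad Z=\sum f_{ij}\bar g_i(g_j-g_i).$$
Then $|Z-sq|\le\epsilon$ and $2\operatorname{Re}Z=q-1-D$. Hence $D+1-q\le2\epsilon$.

The net outflow of $f$ at $i$ is $\delta_{ai}-w_i$. Therefore $f$ is a nonnegative combination of simple cycles and simple paths, and the paths have total weight at most $1$. Along a path or cycle starting at $i_0$, with increments $d_l$ of $g$, the contribution to $Z$ is
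$$\bar g_{i_0}\sum_l d_l+\sum_{l'<l}\bar d_{l'}d_l .$$
The second term has modulus at most $\frac N2\sum|d_l|^2$. The first vanishes on cycles and has modulus at most $(N\sum|d_l|^2)^{1/2}$ on paths. By Cauchy–Schwarz,
$$1-3\epsilon\le|Z|\le ND/2+\sqrt{ND}\le N\epsilon+\sqrt{2N\epsilon}.$$
This is impossible if $\epsilon<1/(8N)$, which proves (5).

On $\operatorname{Re}s=1$, both $(I-\Lambda)(s-\Lambda)^{-1}$ and $\Lambda(s-\Lambda)^{-1}$ therefore have norm at most $9N$. Moreover,
$$(s-\Lambda)^{-1}-(s-\Lambda')^{-1}=(s-\Lambda)^{-1}(I-\Lambda)(G_\Lambda-G_{\Lambda'})(I-\Lambda')(s-\Lambda')^{-1}.$$
Apply Lemma 1 to $e^{-t}(e^{t\Lambda}-e^{t\Lambda'})$ and to $e^{-t}\Lambda e^{t\Lambda}$. The two changes of matrix norm cost a factor $N$ in total. The integrals in (4) are thus at most $e\cdot4N^2\cdot81N^2\rho$ and $e\cdot2N^2\cdot9N$. $\square$

**Lemma 3.** *Let $\mathcal M$ have off-diagonal entries $-f_{ij}\le0$, positive row sums $b_i$, and nonnegative column sums of total $N$. If $|(\mathcal Mg)_i|\le b_i$ for all $i$, then $f_{ij}|g_i-g_j|\le2N$ for all $i\ne j$.*

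**Proof.** Remove one edge by setting $\mathcal M^0=\mathcal M-f_{ij}e_i(e_i-e_j)^T$, and define $g^0$ by $\mathcal M^0g^0=\mathcal Mg$. The row sums are unchanged, so the maximum principle gives $\|g\|_\infty,\|g^0\|_\infty\le1$. Summing the components of
$$\mathcal M(g^0-g)=f_{ij}(g^0_i-g^0_j)e_i$$
gives $f_{ij}|g_i^0-g_j^0|\le2N$.

Let $\psi=(\mathcal M^0)^{-1}e_i$. By the maximum principle, its largest component is $\psi_i$. Since $g^0-g=f_{ij}(g_i-g_j)\psi$,
$$g_i^0-g_j^0=(g_i-g_j)\big(1+f_{ij}(\psi_i-\psi_j)\big).$$
Hence $|g_i-g_j|\le|g_i^0-g_j^0|$. $\square$

For an integer $k\ge1$, let $\mathcal N_k$ be the finite set of completions with the following two properties.

- Each free rate is at most $k^2$ and equals $(1+1/k)^p-1$ for an integer $p\ge0$.
- In each row with known diagonal, the unknown rates are integer multiples of $1/k$ times their known sum.

Each unknown rate thus takes $O(k\log k)$ values.

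**Lemma 4** (rate truncation). *Let $\Lambda$ be a completion.*

*(a) For each finite $R>0$, its free rates can be lowered to give $\Lambda''\in\mathcal G_R$ with $\rho(\Lambda,\Lambda'')\le3N^5(1+\nu)/\sqrt R$.*

*(b) If $\Lambda\in\mathcal G_R$, $0<R\le\infty$, then some element of $\mathcal N_k\cap\mathcal G_R$ is within $\rho$-distance $4N^5(1+\nu)/k$ of $\Lambda$.*

**Proof.** Assume $N\ge2$. Let $w_i>0$ be the column sums of $G_\Lambda$, so that $\sum w_i=N$. Put $f_{ij}=w_i\lambda_{ij}$ and $\mathcal M=\operatorname{diag}(w)(I-\Lambda)$. This matrix has row sums $w_i$ and column sums $1$. For $\|v\|_\infty\le1$ and $g=G_\Lambda v$, Lemma 3 gives
$$f_{ij}|g_i-g_j|\le2N.\tag{6}$$

*Step 1: removing fast cycles.* Let $K=2\sqrt R$. While some directed cycle of free pairs has all its flows above $K$, subtract from them the largest constant that leaves them at least $K$. Each operation brings a new flow down to $K$, so the procedure ends.

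Let $f'$ be the result and put $\lambda'_{ij}=f'_{ij}/w_i$. Then $\Lambda'$ is a completion. The difference $\Delta=f-f'$ is a nonnegative circulation, and $f'\ge K$ on its support. Consequently $\mathcal M'=\operatorname{diag}(w)(I-\Lambda')$ has the same row and column sums as $\mathcal M$. In particular, $G_{\Lambda'}$ also has column sums $w_i$.

Fix $a$ and solve $\mathcal M'^T\chi=e_a$. Then
$$\big((G_{\Lambda'}-G_\Lambda)v\big)_a=\chi^T(\mathcal M-\mathcal M')g=\sum_{i\ne j}\Delta_{ij}\chi_i(g_i-g_j).$$
Lemma 3, applied to $\mathcal M'^T$, gives $|\chi_i-\chi_j|\le2N/K$ on the support of $\Delta$. So $\chi$ varies by at most $2N^2/K$ on each connected component of that support. On each component $\sum\Delta_{ij}(g_i-g_j)=0$, so a constant may be subtracted from $\chi$ there. With (6), this yields
$$\rho(\Lambda,\Lambda')\le N^2\cdot2N\cdot2N^2/K=4N^5/K.\tag{7}$$

The free pairs with $f'_{ij}>K$ form an acyclic graph. Each of them leaves an initial segment of a topological order, and none of them enters that segment. By the column sums of $\mathcal M'$, the flow out of the segment is at most $N$ plus the flow into it. The inflow is at most $KN^2/4+\nu N$. Hence the total flow $\mathcal F$ of $f'$ on free pairs satisfies
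$$\mathcal F\le N^3(1+\nu)+KN^4/4.\tag{8}$$

*Step 2: slowing fast rows.* Let $q_i$ be the sum of the free rates in row $i$ of $\Lambda'$. Where $q_i>R$, multiply these rates by $R/q_i$. Call the result $\Lambda''$, and put $g''=G_{\Lambda''}v$.

Since $\Lambda''g''=g''-v$, the free pairs contribute at most $2(1+\nu)$ in modulus to $\sum_j\lambda''_{ij}(g''_j-g''_i)$. Therefore
$$|((\Lambda'-\Lambda'')g'')_i|\le2(1+\nu)q_i/R .$$
Now use $G_{\Lambda'}-G_{\Lambda''}=G_{\Lambda'}(\Lambda'-\Lambda'')G_{\Lambda''}$ and $(G_{\Lambda'})_{ai}\le w_i$ to obtain $\rho(\Lambda',\Lambda'')\le2(1+\nu)\mathcal F/R$.

With $\delta=(1+\nu)/\sqrt R$, (7) and (8) give
$$\rho(\Lambda,\Lambda'')\le2N^5\delta+2N^3\delta^2+N^4\delta .$$
This is at most $3N^5\delta$ if $\delta\le1$. For $\delta>1$, use $\rho\le2$. This proves (a).

*Step 3: rounding.* Apply (a) with cap $k^2$, and round each free rate down to the grid. By (6), which holds for every generator,
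$$(1+\lambda_{ij})\left|\frac{\partial(G_\Lambda v)_a}{\partial\lambda_{ij}}\right|=(1+\lambda_{ij})(G_\Lambda)_{ai}|g_j-g_i|\le2+2N .$$
Each $\ln(1+\lambda_{ij})$ moves by at most $1/k$, so the at most $N(N-1)$ roundings cost at most $2N^3/k$. In rows with known diagonal, round while preserving the sum. This costs at most $N\nu/k$, because $\rho$ is at most the $\|\cdot\|_\infty$-distance of the generators. No free rate has increased, and the three errors sum to at most $4N^5(1+\nu)/k$. $\square$

We also need the *Euler model* of (3). With $\pi(t)=\lfloor kt\rfloor/k$, it is
$$\dot y(t)=\tilde A_iy(\pi(t))+\tilde A_{di}\,y\big(\pi(t)-\pi(\tau_i(\pi(t)))\big),\qquad i=r_{\pi(t)}.\tag{9}$$
Its margin, defined as in Definition 1, is $\hat\beta(\Lambda)=1/\hat J(\Lambda)$. For either system, $J_T$ denotes the supremum in Definition 1 with horizon $T\in\{1,2,\dots,\infty\}$.

**Lemma 5.** *For (3) and (9), with continuous $\phi$ and integers $l\ge0$, the following hold along every mode path:*
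$$\|y_{l+1}\|\le e^L\|y_l\|,\qquad \|y_{l+1}\|_*^2\le e^{3L}\|y_l\|^2,\qquad \sum_{l=0}^T\|y_l\|^2\le\tfrac43\|\phi\|^2+8L\int_0^T|y|^2.\tag{10}$$
*Moreover,*
$$4LJ_T\ge1,\qquad \mathsf E_i\int_0^T|y|^2\le3e^{3L}J_T\|\phi\|^2.\tag{11}$$

**Proof.** The first two bounds follow from Gronwall's inequality.

If $\|y_{l+1}\|>\|y_l\|/2$, then $|\dot y|\le2L\|y_{l+1}\|$ on $[l,l+1]$. Integrating over a subinterval of length $1/(2L)$ adjacent to a maximum point gives $\int_l^{l+1}|y|^2\ge\|y_{l+1}\|^2/(6L)$. So in every case
$$\|y_{l+1}\|^2\le\tfrac14\|y_l\|^2+6L\int_l^{l+1}|y|^2,$$
and summation gives the third bound.

For a constant history of norm one, $|y(t)|\ge2-e^{Lt}$. The square of this function has integral greater than $1/(4L)$ on $[0,(\ln2)/L]$. Finally, restarting at time $1$ bounds the cost by $(e^{2L}+e^{3L}J_T)\|\phi\|^2$, which gives the rest of (11). $\square$

**Lemma 6.** *Consider two systems, each of type (3) or (9), with the same bound $L$. Suppose that*
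$$|\mathsf E_iQ_{r_1}(y_1)-\mathsf E_iQ_{r'_1}(y'_1)|\le\epsilon\|\phi\|_*^2\tag{12}$$
*for all $\tau\in\mathcal T$, all $i$, all Lipschitz $\phi$, and all quadratic forms $Q_j$ on continuous histories with $0\le Q_j(\psi)\le\|\psi\|^2$. Then their margins differ by at most $65e^{7L}\epsilon$.*

**Proof.** By symmetry, it suffices to show $1/J\le1/J'+65e^{7L}\epsilon$ when $J<\infty$.

Let $V_j^l(\psi)$ be the cost of the first system with initial data $(\psi,j)$ and delays $\tau(l+\cdot)$. Put $Q_j^l(\psi)=\int_{-1}^0|\psi|^2+V_j^{l+1}(\psi)$. By (11), $Q_j^l(\psi)\le4e^{3L}J\|\psi\|^2$. For the first system, the expectation of $Q^l$ after one unit of time is $V^l$. Apply (12) conditionally on each unit interval along the second system, and add. For finite $T$,
$$U(\phi):=\mathsf E_i\int_0^T|y'|^2\le J\|\phi\|_W^2+4e^{3L}J\epsilon\sum_{l<T}\mathsf E_i\|y'_l\|_*^2.\tag{13}$$

The space $W$ embeds compactly in the continuous functions. Hence $U$ attains its maximum $\kappa$ on the unit sphere of $W$, say at $\phi$. Consider only pairs $(\tau,i)$ with $\kappa\ge J'_T/2$. The eigenvector equation, Cauchy–Schwarz and (11) give
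$$\kappa\langle\phi,\psi\rangle_W=U(\phi,\psi)\le(3e^{3L}J'_T\kappa)^{1/2}\|\psi\| .$$
When $\psi(0)=0$ we have $\|\psi\|\le\|\dot\psi\|_{L^1}$. By duality, $\|\dot\phi\|_{L^\infty}^2\le6e^{3L}$, so (13) applies to $\phi$. By (10) and (11), the sum in (13) is at most
$$2+6e^{3L}+e^{3L}(8/3+8LJ'_T)\le44Le^{3L}J'_T .$$
Taking the supremum over $(\tau,i)$ gives $J'_T\le J+65e^{7L}\epsilon JJ'_T$. Divide by $JJ'_T$ and let $T\to\infty$. $\square$

**Lemma 7.** *For all generators $\Lambda,\Lambda'$,*
$$|\beta(\Lambda)-\beta(\Lambda')|\le3\cdot10^5N^4e^{10L}\rho(\Lambda,\Lambda'),\tag{14}$$
$$|\beta(\Lambda)-\hat\beta(\Lambda)|\le13000\,N^3(1+\mu)e^{11L}/k.\tag{15}$$
*If $\tilde A_i,\tilde A_{di}$ are perturbed by matrices whose norms sum to at most $\eta$ in each mode, and the bound $L$ is kept, then $\beta(\Lambda)$ changes by at most $130e^{10L}\eta$.*

**Proof.** *Step 1: changing the mode process.* Compare (3) driven by $r$ with (3) driven by $r'$, in two cases.

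- If $r'$ has generator $\Lambda'$, put $\omega(t)=\|e^{t\Lambda}-e^{t\Lambda'}\|_\infty$.
- If $r'_t=r_{\pi(t)}$, let $\omega(t)$ be the integral of $\|\Lambda e^{s\Lambda}\|_\infty$ over $s\in[0,1]$ with $|s-t|\le1/k$.

By Lemma 2, $\bar\omega=\int_0^1\omega$ is at most $900N^4\rho$ in the first case and $100N^3/k$ in the second.

Let $0=t_0<t_1<\dots<t_{p+1}=1$. By telescoping the products of transition matrices, the laws of the two processes at $t_1,\dots,t_{p+1}$ have $\ell^1$-distance at most $\sum_{l=0}^p\omega(t_{l+1}-t_l)$. For $p=0$, the distance is also at most $2\bar\omega$. In the first case this follows from $\omega(1)\le\omega(t)+\omega(1-t)$, and in the second the distance is zero.

In proving (12), we may assume that $Q_j$ depends on finitely many point values. Indeed, compose it with piecewise linear interpolation, which is a contraction, and let the mesh tend to zero. Such a form is defined on all bounded functions.

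Let $y^0$ be $\phi$ extended by the constant $\phi(0)$, and define
$$(\mathcal K_j(s)\psi)(t)=\mathbf 1_{t>s}\big(\tilde A_j\psi(s)+\tilde A_{dj}\psi(s-\tau_j(s))\big).$$
Picard iteration on $[-1,1]$ gives
$$y=\sum_{q\ge0}\int_{0<s_1<\dots<s_q<1}\mathcal K_{r_{s_q}}(s_q)\cdots\mathcal K_{r_{s_1}}(s_1)y^0\,ds,$$
where the $q$th integrand is bounded by $L^q\|\phi\|$.

Insert this series in $Q_{r_1}(y_1)$ and merge the two lists of times. The terms of total order $p$ form $2^p$ integrals over $0<t_1<\dots<t_p<1$. Each integrand is bounded by $L^p\|\phi\|^2$ and depends on the mode path only through $r_{t_1},\dots,r_{t_p},r_1$. For $p\ge1$, each $\omega(t_{l+1}-t_l)$ has integral at most $\bar\omega/(p-1)!$ over this simplex. So the left side of (12) is at most
$$\Big(2+\sum_{p\ge1}\frac{(2L)^p(p+1)}{(p-1)!}\Big)\bar\omega\|\phi\|^2=\big(2+4L(L+1)e^{2L}\big)\bar\omega\|\phi\|^2\le5e^{3L}\bar\omega\|\phi\|^2.$$
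The first case and Lemma 6 prove (14).

*Step 2: changing the equation.* Let $y$ solve (3) and $y'$ solve (9), both along the path $r_{\pi(t)}$. On $[-1,1]$, $y$ has Lipschitz constant at most $Le^L\|\phi\|_*$. The time arguments in the two equations differ by at most
$$2/k+\sum_i|\tau_i(t)-\tau_i(\pi(t))| .$$
By (2), each $\tau_i$ has variation at most $1+2\mu$ on $[0,1]$. The last expression therefore has integral at most $3N(1+\mu)/k$. Gronwall's inequality gives $\|y_1-y_1'\|\le3N(1+\mu)e^{3L}\|\phi\|_*/k$. Also,
$$|Q_j(y_1)-Q_j(y_1')|\le2e^L\|\phi\|\,\|y_1-y_1'\| .$$
Adding the second case of Step 1 gives (12) with $\epsilon=200N^3(1+\mu)e^{4L}/k$. Lemma 6 then proves (15).

For a perturbation of the matrices, Gronwall's inequality gives $\|y_1-y'_1\|\le\eta e^{2L}\|\phi\|$. So (12) holds with $\epsilon=2e^{3L}\eta$, and the last claim follows. $\square$

## III. MAIN RESULTS

As in [1], choose a nonsingular $T_i$ such that the first $n-m$ rows of $T_iB_i$ vanish. Partition $z=T_ix$ into $z_1\in\mathbb R^{n-m}$ and $z_2\in\mathbb R^m$, and partition $\bar A_i=T_iA_iT_i^{-1}$ and $\bar A_{di}=T_iA_{di}T_i^{-1}$ accordingly. The sliding mode dynamics that [1] associates with the surface $C_iz_1+z_2=0$ is (3), with $y=z_1$ and
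$$\tilde A_i=\bar A_{11i}-\bar A_{12i}C_i,\qquad \tilde A_{di}=\bar A_{d11i}-\bar A_{d12i}C_i.\tag{16}$$

The LMIs use two known devices: the representation of a discrete delay system as a switched system [13], and path-dependent Lyapunov matrices [7, 14].

Fix $k\ge1$ and put $M=k^2$. Let $E_0,\dots,E_k$ select the $k+1$ blocks of a vector in $\mathbb R^{(n-m)(k+1)}$. For $0\le q\le k$, put $Z_{i,q}=\tilde A_iE_0+\tilde A_{di}E_q$ and
$$\Phi_{i,q}=\operatorname{col}(E_0+Z_{i,q}/k,\ E_0,\dots,E_{k-1}),\qquad H_{i,q}=\int_0^{1/k}(E_0+tZ_{i,q})^T(E_0+tZ_{i,q})\,dt,$$
$$S=E_0^TE_0+k\sum_{q=1}^k(E_{q-1}-E_q)^T(E_{q-1}-E_q).$$

A finite word $\alpha=(\alpha^0,\alpha^1,\dots)$ with letters in $\{0,\dots,k\}^N$ is *admissible* if $\alpha_i^l=\lfloor k\tau_i(l/k)\rfloor$ for some $\tau\in\mathcal T$. By linear interpolation, this is a linear feasibility condition on the values $\tau_i(l/k)$. Deleting the last or the first letter gives admissible words $\alpha^-$ and $\alpha^+$, respectively. Finally, let
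$$c=10^6N^9(1+\mu+\nu)e^{11L}.$$

**Theorem 1.** *Consider the sliding mode dynamics (3), (16) with delays (2), and let $0<R\le\infty$. Let $\gamma_k$ be the largest $\gamma$ with the following property. For each $\Lambda\in\mathcal N_k\cap\mathcal G_R$ there are symmetric matrices $X_{i,\sigma}$, indexed by $i\in\ell$ and admissible words $\sigma$ of length $M$, such that*
$$0\le X_{i,\sigma}\le S,\tag{17}$$
$$\Phi_{i,q}^T\Big(\sum_{j\in\ell}(e^{\Lambda/k})_{ij}X_{j,\alpha^+}\Big)\Phi_{i,q}-X_{i,\alpha^-}+\gamma H_{i,q}\le0,\qquad q=\alpha_i^0,\tag{18}$$
*for all $i$, all $\sigma$, and all admissible $\alpha$ of length $M+1$. Then:*

*(i) $|\gamma_k-\beta_R|\le c/k$.*

*(ii) The dynamics is uniformly stochastically stable over $\mathcal G_R$ if and only if (17)–(18) are feasible with $\gamma=2c/k$ for some $k$. In that case they are feasible for every $k\ge3c/\beta_R$.*

*(iii) Parameters $C_i$ giving uniform stochastic stability exist if and only if the test in (ii) succeeds for some rational $C_i$ and some $k$. Given a compact set of parameters and a bound $L$ valid on it, maximizing $\gamma_k$ over a finite $1/k$-dense subset gives parameters whose margin is within $O(1/k)$ of the best in that set.*

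**Proof.** Fix $\Lambda$, and let $\gamma(\Lambda)$ be the largest feasible $\gamma$ for this generator. It exists by compactness, since $\gamma=0$ is feasible and $H_{i,q}$ is nonzero and positive semidefinite. We show that, with $b=15e^{4L}$,
$$\hat\beta(\Lambda)-b/k\le\gamma(\Lambda)\le\hat\beta(\Lambda).\tag{19}$$

For the Euler model, put $\xi_l=\operatorname{col}(y(l/k),\dots,y((l-k)/k))$. With $i=r_{l/k}$ and $q=\lfloor k\tau_i(l/k)\rfloor$,
$$\xi_{l+1}=\Phi_{i,q}\xi_l,\qquad \int_{l/k}^{(l+1)/k}|y|^2=\xi_l^TH_{i,q}\xi_l .$$
The model depends on $\phi$ only through $\xi_0$. Among histories with these samples, the piecewise linear one has the smallest squared $W$-norm, namely $\xi_0^TS\xi_0$. We may therefore restrict to such histories.

Apply (18) to the successive words of any $\tau\in\mathcal T$, take expectations, and add. By (17),
$$\gamma\,\mathsf E_i\int_0^\infty|y|^2\le\xi_0^TS\xi_0$$
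for every feasible $\gamma>0$. This is the upper bound in (19).

For the lower bound, assume $\hat\beta>b/k$, as otherwise there is nothing to prove. If $p\le l/k<p+1$ with $p$ an integer, then $\xi_l^TS\xi_l\le\|y_p\|_W^2+\|y_{p+1}\|_*^2$. Lemma 5 gives
$$\frac1k\sum_{l\ge0}\mathsf E_i\,\xi_l^TS\xi_l\le\big(1+2e^{3L}(8/3+8L\hat J)\big)\xi_0^TS\xi_0\le b\hat J\,\xi_0^TS\xi_0 .$$

Put $\Gamma=(\hat\beta-b/k)^{-1}$. Let $Y_l(i,\alpha)\ge0$ be the matrix of the quadratic form
$$\xi_0\mapsto\mathsf E_i\,\xi_l^T\big(H_{j,\alpha_j^l}+\Gamma S/M\big)\xi_l,\qquad j=r_{l/k}.$$
It depends only on the letters $\alpha^0,\dots,\alpha^l$. Every admissible word comes from a delay in $\mathcal T$, so
$$\sum_lY_l(i,\alpha)\le(\hat J+\Gamma b\hat J/k)S=\Gamma S .$$
Define
$$X_{i,\sigma}=\Gamma^{-1}\sum_{l=0}^{M-1}(1-l/M)\,Y_l(i,\sigma).$$
Then (17) holds. By the Markov property,
$$\Phi_{i,q}^T\Big(\sum_j(e^{\Lambda/k})_{ij}Y_l(j,\alpha^+)\Big)\Phi_{i,q}=Y_{l+1}(i,\alpha).$$
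The first two terms of (18) therefore sum to
$$\Gamma^{-1}\Big(-Y_0(i,\alpha)+\frac1M\sum_{l=1}^MY_l(i,\alpha)\Big)\le-\Gamma^{-1}H_{i,q}.$$
So $\gamma=1/\Gamma$ is feasible, and (19) is proved.

Now $\gamma_k$ is the minimum of $\gamma(\Lambda)$ over $\mathcal N_k\cap\mathcal G_R$. Lemma 4(b), (14), (15) and (19) give
$$k|\gamma_k-\beta_R|\le1.2\cdot10^6N^9(1+\nu)e^{10L}+13000N^3(1+\mu)e^{11L}+15e^{4L}\le c .$$
This is (i). Feasibility is preserved when $\gamma$ decreases, so (ii) follows.

The matrices (16) are affine in $C_i$. By the last part of Lemma 7, $\beta_R$ is locally Lipschitz in these parameters. Together with (i) and (ii), this proves (iii). $\square$

**Remark 1.** Suppose a functional satisfies $0\le V\le a\|\phi\|_W^2$ and $\mathfrak LV\le-\epsilon|\phi(0)|^2$ for all completions and delays, where $\mathfrak L$ is the weak infinitesimal operator and $a,\epsilon>0$. This is the kind of certificate sought in [1]. Then $\beta_\infty\ge\epsilon/a$, so the test of Theorem 1 succeeds. Case II below shows that the test also covers systems with no rate-independent functional.

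**Remark 2.** The number of LMIs grows exponentially with the word length and with the number of unknown rates, and $c$ has not been optimized. Low-order sufficient conditions remain much cheaper when they succeed.

**Remark 3.** Like [1, Theorem 1], our results concern the reduced dynamics (3), (16). This is the motion on the surface when $T_i$ and $C_i$ do not depend on the mode. Otherwise a jump can move the state off the surface, and we make no claim about the resulting reaching phases.

The next theorem determines how much is lost by ignoring very large rates.

**Theorem 2.** *For the dynamics (3) with delays (2), and every $R>0$,*
$$0\le\beta_R-\beta_\infty\le c/\sqrt R .$$
*If no entry of $\Lambda$ is known, then $\beta_R-\beta_\infty\le c/R$. Neither exponent can be improved in general, even for two-dimensional dynamics without delay.*

**Proof.** The first bound follows from Lemma 4(a) and (14).

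If no entry is known, use the Yosida approximation $\Lambda_R=R\big(R(R-\Lambda)^{-1}-I\big)$. It is a generator with rates at most $R$, and $\Lambda_R-\Lambda=\Lambda_R\Lambda/R$. Hence
$$G_{\Lambda_R}-G_\Lambda=(G_{\Lambda_R}-I)(G_\Lambda-I)/R .$$
Thus $\rho(\Lambda,\Lambda_R)\le4/R$, and (14) gives the second bound. Optimality is proved in Case I of Section IV. $\square$

Finally, we drop the requirement that the cost be bounded uniformly in the unknown data. The compactness argument follows the pattern of Fenichel's uniformity lemma [15].

**Theorem 3.** *The dynamics (3) is stochastically stable for every completion and every $\tau\in\mathcal T$ if and only if the test of Theorem 1(ii) succeeds for every finite $R$.*

**Proof.** Each completion belongs to some $\mathcal G_R$ with $R$ finite, which gives sufficiency. For necessity, $\mathcal G_R$ is compact and $\beta$ is continuous by (14). It therefore suffices to prove $J(\Lambda)<\infty$ for each completion.

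Fix $\Lambda$ and $\tau$. By the uniform boundedness principle, the cost for the delays $\tau(1+\cdot)$ is a bounded form on $W$. By (10), there is a constant $K_\tau$ with
$$\sum_l\mathsf E_i\|y_l\|^2\le K_\tau\|\phi\|^2$$
for all continuous $\phi$. The seminorms $(\mathsf E_i\|y_l\|^2)^{1/2}$ are thus equicontinuous and tend to zero pointwise. They tend to zero uniformly on $\{\|\phi\|_*\le1\}$, which is compact in the maximum norm. Choose $p$ with $\mathsf E_i\|y_p\|^2\le\frac14e^{-3L}$ on this set, for all $i$.

By Gronwall's inequality, $y_p$ depends continuously on $\tau$ in $L^1[0,p]$, uniformly over mode paths and over this set. By (10), all delays near $\tau$ therefore satisfy
$$\mathsf E_i\|y_{p+1}\|_*^2\le\tfrac12\|\phi\|_*^2 .$$
Helly's selection theorem shows that $\mathcal T$ is compact in $L^1_{\rm loc}$. So finitely many values of $p$ serve all delays. Restarting repeatedly at these deterministic times, and using (10) in between, gives exponential decay in mean square uniformly in $\tau$. Since $\|y_1\|_*^2\le2e^{3L}\|\phi\|_W^2$, it follows that $J(\Lambda)<\infty$. $\square$

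## IV. NUMERICAL EXAMPLES

Both examples are verified analytically. We take $\bar A_{12i}=\bar A_{d12i}=0$, so the dynamics does not depend on $C_i$, and write $y=(\xi,\eta)^T$.

**Case I (optimality in Theorem 2).** Let $\tilde A_{di}=0$ and
$$\tilde A_1=\begin{bmatrix}0&1\\-1&-1\end{bmatrix},\quad \tilde A_2=\begin{bmatrix}0&-1\\1&-1\end{bmatrix},\quad \tilde A_3=-I,\quad \Lambda=\begin{bmatrix}?&?&0\\0&?&?\\?&0&?\end{bmatrix}.$$
Write $a=\lambda_{12}$ and $b=\lambda_{23}$. The norm $|y|$ never increases, and we take $|y(0)|\le1$. Let $Z_i,Y_i,U_i$ be the expected integrals of $|y|^2,\eta^2,\xi\eta$ over the times in $[0,T]$ spent in mode $i$.

Dynkin's formula for $|y|^2$ gives $Y_1+Y_2+Z_3\le\frac12$. In particular $U_i^2\le Z_i$. Applying it to $\eta^2$, $\xi\eta$, $\mathbf 1_{r=2}\xi\eta$, $\mathbf 1_{r=2}|y|^2$ and $\mathbf 1_{r=3}|y|^2$ gives, with absolute implied constants,
$$U_1-U_2=O(1),\qquad Z_2-Z_1=2U_1+O(1),\tag{20}$$
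$$Z_2=(1+b)U_2-aU_1+O(1),\qquad aZ_1=bZ_2+O(1),\tag{21}$$
$$bZ_2=\lambda_{31}Z_3+O(1).\tag{22}$$

If $Z_1<1$, then (20) bounds the cost by a constant. Otherwise, (20) and (21) give
$$(b-a)Z_1=-2bU_1+O(1+b).$$
Multiplying by $U_1/Z_1$ yields $(b-a)U_1=O(1+b)$. The first relation in (21) now reads $Z_2=U_2+O(1+b)$, so $Z_2=O(1+b)$. If all rates are at most $R\ge1$, then (22) gives $Z_2^2=O(Z_2+R)$. Since $Z_1=O(1+Z_2)$ by (20), the cost is $O(\sqrt R)$ for every $T$. Thus $\beta_R\ge c_0/\sqrt R$ for an absolute constant $c_0>0$.

Next take $y(0)=(1,0)^T$, $a=b\to\infty$ and $\lambda_{31}=b^2$, and suppose that the infinite-horizon costs stay bounded. Then $\mathsf E|y(t)|^2\to0$ as $t\to\infty$. With $T=\infty$, the identities for $|y|^2$ and $\eta^2$ become
$$Y_1+Y_2+Z_3=\tfrac12,\qquad U_2-U_1=Y_1+Y_2+Y_3 .$$
But (21) forces $U_2-U_1\to0$, and (22) forces $Z_3\to0$. This is a contradiction. Hence $\beta_\infty=0$, and the exponent $1/2$ is optimal.

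For completely unknown rates, delete mode 3 and put $b=\lambda_{21}$. Relations (20) and (21) are unchanged. The same arguments give $\beta_R\ge c_1/R$ for $R\ge1$, with $c_1>0$, and $\beta_\infty=0$. So the exponent $1$ is optimal.

**Case II (no rate-independent functional).** Let $N=2$ with all rates unknown. Let the delays lie in $[0.3,0.6]$, with any $\mu_j\ge0$, and let
$$\tilde A_j=\begin{bmatrix}-\frac12+\sigma_j&-12\\12&-\frac12-\sigma_j\end{bmatrix},\qquad \tilde A_{dj}=0.1I,\qquad \sigma=(1,-1)^T .$$
With $\zeta=\xi+\mathrm i\eta$, the undelayed part is $\dot\zeta=(12\mathrm i-\frac12)\zeta+\sigma_j\bar\zeta$. Put
$$g=2(1-24\mathrm i-\Lambda)^{-1}\sigma,\qquad V_j=|\zeta|^2+\operatorname{Re}(g_j\zeta^2).$$
The vector $\sigma$ splits into components of maximum norm at most $1$ and $2$, lying in eigenspaces of $\Lambda$ with real eigenvalues. Hence $|g_j|\le\frac14$ and $\frac34|y|^2\le V_j\le\frac54|y|^2$.

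Without the delayed term, $\mathfrak LV=(-1+2\sigma_j\operatorname{Re}g_j)|y|^2\le-\frac12|y|^2$. The delayed term adds at most $\frac14|y(t)|^2+\frac1{16}|y(t-\tau_j(t))|^2$. So $v(t)=\mathsf EV_{r_t}(y(t))$ satisfies
$$\dot v(t)\le-\tfrac15v(t)+\tfrac16\max_{[t-1,t]}v\qquad\text{for almost all }t\ge1.$$
Halanay's inequality [16] gives exponential decay uniformly in the rates and delays. Thus $\beta_\infty>0$, and the test of Theorem 1 succeeds.

Now drive the undelayed part by the deterministic rule $\sigma_j=\operatorname{sign}\cos2\theta$, where $\theta=\arg\zeta$. Then $11\le\dot\theta\le13$ and $\frac d{dt}\ln|\zeta|=|\cos2\theta|-\frac12$. One revolution takes a time $T_0\in[2\pi/13,2\pi/11]\subset[0.3,0.6]$, and it increases $\ln|\zeta|$ by at least $4/13-\pi/11>0$. This gives a solution $e^{\kappa_0t}p(t)$ with $p$ of period $T_0$ and $\kappa_0>0$. With $\tau_j\equiv T_0$ and the same switching signal, the delayed system has the growing solution $e^{\kappa t}p(t)$, where $\kappa=\kappa_0+0.1e^{-\kappa T_0}$.

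Suppose that functionals $\mathcal V_1,\mathcal V_2\ge0$, independent of the rates and absolutely continuous along solutions, satisfied
$$\dot{\mathcal V}_i+\sum_j\lambda_{ij}\mathcal V_j\le-\epsilon|y|^2$$
for all completions and some $\epsilon>0$. Letting each rate tend to infinity forces $\mathcal V_1=\mathcal V_2$. Then $y$ would be square integrable under every switching signal, contradicting the solution above. So no such functional exists, whether quadratic or not and whatever integral inequalities are used.

## V. CONCLUSION

For linear sliding mode dynamics with deterministic mode-dependent time-varying delays and constant, partly unknown transition rates, uniform stochastic stability has been characterized by a sequence of finite LMI problems. No upper bound on the unknown rates is needed, and level $k$ determines the margin to within $c/k$. Capping the rates at $R$ has worst-case error of order $R^{-1/2}$, or $R^{-1}$ when no rate is known. Reducing the size of the LMIs and replacing the search over surface parameters by a convex design step remain open.
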